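\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ucbfair}{\texttt{L-UCBFair}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Dis}{\operatorname{Distortion}}
\newcommand{\SM}{\operatorname{SM}}

\title{A Short Proof of the Long-Term Fairness Bounds for \ucbfair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that acts repeatedly on a responsive population must control both its loss and its unfairness while it learns. Yin, Raab, Liu and Liu proposed \ucbfair for this task and stated $\tilde{\mathcal O}(H^2\sqrt{d^3K})$ bounds on its regret and distortion. We give a short, self-contained proof of these bounds, with explicit constants and arbitrary initial states. It uses no strong duality, no occupancy measures and no self-normalized concentration theorem. Its only probabilistic tools are Markov's inequality and Hoeffding's lemma. One correction to the algorithm is needed: the estimates at step $h$ are to be capped at $H-h+1$, where the published pseudocode has $H$. We prove that the stated bounds are false with the published cap.
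\end{abstract}

\section{Introduction}

Decisions about loans or admissions change the population on which later decisions are made. \citet{yin2023} model this feedback as a constrained Markov decision process (MDP) with continuous states and actions. Their main theorem (``Boundedness'') concerns linear dynamics. It asserts that over $K$ episodes their algorithm \ucbfair keeps both its excess loss (\emph{regret}) and its excess disparity (\emph{distortion}) of order $\sqrt K$, up to a logarithm.

Our primary contribution is a simpler proof of these bounds. It rests on two observations. First, \textbf{the dual variable records the estimated distortion}, except in episodes when it hits its upper limit. In those episodes, optimism against a strictly feasible policy shows that almost nothing goes unrecorded. This replaces all of the duality theory. Second, \textbf{one ridge-regression identity bounds both the estimation error and the weights} by a scalar sum. A single union bound controls that sum, because the error vector can be rounded to a grid together with the parameters of the value function. Table~\ref{tab} compares the two proofs.

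Our secondary contribution is a correction. The published algorithm caps its estimates at $H$ at every step, although the true values at step $h$ are at most $H-h+1$. \textbf{With the cap $H$ the theorem is false} (Proposition~\ref{prop}), so we prove it with the cap $H-h+1$ (Theorem~\ref{thm}). The rest of the algorithm is unchanged, and neither bound is weakened. The proof of the theorem is Appendix~\ref{app:proof}. Appendix~\ref{app:counter} serves only to justify the correction.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.14\linewidth}p{0.44\linewidth}p{0.32\linewidth}}
\toprule
Task & \citet{yin2023}, with the lemmas they import & This paper\\
\midrule
Distortion & Strong duality, a bound on the optimal multiplier, averaging of occupancy measures, a constraint-violation lemma & A telescoping sum\\[2pt]
Confidence & A weight bound, the self-normalized vector inequality, covering numbers, an error decomposition for each policy & One identity and one scalar union bound over a grid\\[2pt]
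Total bonus & A pathwise recursion, Azuma's inequality, the elliptical potential lemma & Markov's inequality for one product\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Safe Reinforcement Learning}~ The closest earlier proof is that of \citet{ghosh2022} for finitely many actions, which \citet{yin2023} extend. It combines the LSVI-UCB analysis of \citet{jin2020}, built on \citet{abbasi2011}, with the duality argument of \citet{efroni2020} and \citet{ding2021}. Recent work on low-rank constrained MDPs still uses this concentration argument \citep{liu2026} and this duality argument \citep{zhou2026}. From \citet{ghosh2022} we keep the trade-off between the accuracy and the smoothness of the softmax, the parameterization of the value functions, and the derivation of the regret bound from optimism. Step-dependent caps are not our idea: \citet{kitamura2025}, for example, use them in a different algorithm. We know of no earlier proof that the constant cap fails. The softmax facts in Appendix~\ref{sec:prelim} are standard, and also appear in a recent study of stronger notions of regret \citep{strong2026}.

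\textbf{Drift of the Dual Variable}~ Treating the multiplier as a queue that Slater's condition keeps short is a known technique \citep{yu2017,liu2021}. \citet{yu2026} apply it to adversarial linear constrained MDPs, with a regularized update and a $K^{3/4}$ rate. Our distortion argument is a one-step version of this idea for the projected update of \ucbfair.

\textbf{Least-Squares Confidence Bounds}~ We take from \citet{russo2013} the method of combining a scalar exponential inequality with discretization. \citet{wang2019} use a related argument for value iteration. A grid is still a cover, so we shorten the covering argument and do not eliminate it. The determinant in Lemma~\ref{lem:bonus} is the usual potential for linear bandits \citep{dani2008,abbasi2011}.

\section{Problem Formulation}

\paragraph{State, Action, and Policy} A state $s\in\mathcal S$ describes a population, and an action $a\in\mathcal A$ describes a classifier. Here $\mathcal S$ is any measurable space, $\mathcal A$ is a closed cube in Euclidean space, and all maps are measurable. An episode has $H$ steps. At step $h$, a policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$.

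\paragraph{Dynamics} The next state is drawn from an unknown kernel $\PP_h(\cdot\mid s_h,a_h)$. We write $\PP_hf(s,a)$ for the mean of $f$ under $\PP_h(\cdot\mid s,a)$.

\paragraph{Reward and Utility} The reward $r(s,a)$ is one minus the loss, and the utility $g(s,a)$ is one minus the disparity. Both lie in $[0,1]$. For $j\in\{r,g\}$, let $V^\pi_{j,1}(s)=\E_\pi[\sum_{h=1}^Hj(s_h,a_h)\mid s_1=s]$. Given a threshold $\tilde c\in[0,H]$, the goal is to maximize $V^\pi_{r,1}(s)$ subject to $V^\pi_{g,1}(s)\ge\tilde c$. Let $\pi^*$ be a solution.

\begin{assumption}[Slater's Condition]\label{asm:slater}
There is $\gamma>0$ such that, for each possible initial state $s$, some policy $\bar\pi$ has $V^{\bar\pi}_{g,1}(s)\ge\tilde c+\gamma$. In particular, $\gamma\le H$.
\end{assumption}

\paragraph{The Online Setting} In episode $k$ the learner receives a state $s_1^k$, which may depend on the past in any way, and runs a policy $\pi^k$. Both $\pi^*$ and $\bar\pi$ may depend on $s^k_1$. With $[x]_+=\max\{x,0\}$, define
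\[
\Reg(K)=\sum_{k=1}^K\big(V^{\pi^*}_{r,1}(s_1^k)-V^{\pi^k}_{r,1}(s_1^k)\big),\qquad
\Dis(K)=\Big[\sum_{k=1}^K\big(\tilde c-V^{\pi^k}_{g,1}(s_1^k)\big)\Big]_+ .
\]

\section{Algorithms and Analysis}

\subsection{\ucbfair}

\begin{assumption}[Linear MDP]\label{asm:linear}
There are a known map $\phi:\mathcal S\times\mathcal A\to\RR^d$, vectors $\theta_{j,h}\in\RR^d$ and $\RR^d$-valued measures $\mu_h$ such that
\[
\PP_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad j(s,a)=\langle\phi(s,a),\theta_{j,h}\rangle .
\]
They satisfy $\|\phi\|\le1$, $\|\theta_{j,h}\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$.
\end{assumption}

The last inequality is the standard meaning of the normalization written $\|\mu_h(\mathcal S)\|\le\sqrt d$ by \citet{jin2020} and \citet{yin2023}.

\begin{assumption}\label{asm:lip}
There is $\rho>0$ with $\|\phi(s,a)-\phi(s,a')\|\le\rho\|a-a'\|$ for all $s,a,a'$.
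\end{assumption}

\subsubsection{Explicit Construction}

Distinct loci $I_1,\dots,I_M\in\mathcal A$, with $M\ge2$, partition $\mathcal A$ into Voronoi regions. Every action lies within $\epsilon_I$ of the locus of its region. Given $p\in(0,1)$, a limit $\VV\ge H/\gamma$ and a constant $C$, the parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\zeta=\log\frac{4dHK\log M}{p},\qquad \beta=CdH\sqrt\zeta,\qquad
\epsilon_I\le\frac1{2\rho(1+\VV)KH\sqrt d},\\
\alpha=\frac{K\log M}{2(1+\VV+H)},\qquad \eta=\frac{\VV}{H\sqrt K}.
\end{gathered}
\end{equation}
We write $H_h\in[0,H]$ for the cap at step $h$, and set $H_{H+1}=0$.

\paragraph{LSVI-UCB} Let $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and $V^k_{j,H+1}=0$. In episode $k$, for $h=H,\dots,1$ and $j\in\{r,g\}$, the algorithm sets
\begin{align*}
\Lambda_h^k&=\mathbf I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top, &
w_{j,h}^k&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big(j(s_h^\tau,a_h^\tau)+V^k_{j,h+1}(s^\tau_{h+1})\big),\\
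\xi_h^k&=\|(\Lambda_h^k)^{-1/2}\phi\|, &
Q^k_{j,h}&=\min\{\langle w^k_{j,h},\phi\rangle+\beta\xi_h^k,\ H_h\}.
\end{align*}
Here $\phi$, $\xi_h^k$ and $Q^k_{j,h}$ are functions on $\mathcal S\times\mathcal A$.

\paragraph{Adaptive Search Policy} Let $F_h^k=Q^k_{r,h}+\nu_kQ^k_{g,h}$. In state $s$, the policy $\pi_h^k$ picks region $i$ with probability proportional to $\exp(\alpha F_h^k(s,I_i))$, and then a uniform action in that region. The estimate $V^k_{j,h}(s)$ is the mean of $Q^k_{j,h}(s,\cdot)$ under $\pi^k_h(\cdot\mid s)$.

\paragraph{Dual Update} Starting from $\nu_1=0$, the multiplier $\nu_{k+1}$ is the projection of $\nu_k+\eta y_k$ onto $[0,\VV]$, where
\[
y_k=\tilde c-V^k_{g,1}(s_1^k).
\]

\subsubsection{Analysis}

\begin{theorem}[Boundedness]\label{thm}
Under Assumptions~\ref{asm:slater}, \ref{asm:linear} and~\ref{asm:lip}, run \ucbfair with the parameters~\eqref{eq:param}, any $C\ge10$, and $H_h=H-h+1$. Let $b=5C$. With probability at least $1-p$,
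\[
\Reg(K)\le\big(b\zeta H^2\sqrt{d^3}+\VV H\big)\sqrt K,\qquad
\Dis(K)\le b\zeta H^2\sqrt{d^3}\sqrt K .
\]
\end{theorem}

These imply the bounds of \citet{yin2023}, which have $\VV+1$ in place of $\VV$ in the first and an extra factor $(1+\VV)/\VV$ in the second. Their formulation allows arbitrary initial states and sets $\VV=H/\gamma$, while their proof fixes the initial state and uses $\VV=2H/\gamma$. Theorem~\ref{thm} covers all of these cases.

\subsection{The Published Cap}

Optimism for $Q_r+\nu Q_g$ allows an overestimate of one term to make up for a low value of the other. The cap $H$ can remove the overestimate one step earlier and leave the low value in place. The optimism lemma that \citet{yin2023} import from \citet{ghosh2022} does not account for this, and the loss can be permanent.

\begin{proposition}\label{prop}
Fix $C>0$ and $p\in(0,1/2)$, and let $d=\max\{12,\lceil120/C\rceil\}$. For each large $K$ there is an instance of the three assumptions, with $H=2$, $\rho=1$, $\gamma=K^{-1/3}/2$, a fixed initial state and $\mathcal O(K^{4/3})$ evenly spaced loci, for which the following holds. If \ucbfair is run with the parameters~\eqref{eq:param}, $\VV\in[H/\gamma,2H/\gamma]$ and $H_1=H_2=H$, then with probability at least $1-p-o(1)$,
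\[
\Reg(K)+K^{1/3}\Dis(K)\ge K/9 .
\]
\end{proposition}

The published bounds, with any absolute constant $b$, would make the left side $\tilde{\mathcal O}(K^{5/6})$ with probability $1-p$. They therefore fail for the published cap.

\paragraph{Concluding remarks} The proof uses the cap $H-h+1$ once, to obtain optimism. It uses Slater's condition only where the dual update is cut off at $\VV$. No optimal multiplier appears, which is why the initial state may change freely between episodes.

\appendix
\section{Proof}\label{app:proof}

Put $L=e^\zeta$. Since $M\ge2$, we have $\zeta\ge1$, $L\ge2dHK/p$ and $L\ge K\log M$. If $\beta>H\sqrt K$, then regret and distortion are at most $HK\le\beta\sqrt K$, and the theorem holds. We therefore assume
\begin{equation}\label{eq:standing}
10dH\sqrt\zeta\le\beta\le H\sqrt K,\qquad\text{and hence}\qquad K\ge100d^2 .
\end{equation}
The lemmas use nothing else about $\beta$. They hold for any caps unless stated otherwise.

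\subsection{Proof of Theorem~\ref{thm}}

\textbf{Outline}~ We state three lemmas and deduce the theorem by applying optimism twice, to $\pi^*$ for regret and to $\bar\pi$ for distortion. The lemmas are proved afterwards. Let $\E_k$ denote expectation given the history up to and including $s_1^k$, and define
\[
B^k_{j,h}=j+\PP_hV^k_{j,h+1},\qquad
D_k=2\beta\sum_{h=1}^H\E_k\,\xi_h^k(s_h^k,a_h^k),\qquad
\eps=\frac{2(1+\VV+H)}K+\frac2{\sqrt K}.
\]

\begin{lemma}[Confidence]\label{lem:conf}
There is an event $\mathcal E$ of probability at least $1-p/2$ on which, for all $k,h,j$,
\[
\|w^k_{j,h}\|\le\beta\qquad\text{and}\qquad
0\le\min\{B^k_{j,h},H_h\}\le Q^k_{j,h}\le B^k_{j,h}+2\beta\xi_h^k\quad\text{on }\mathcal S\times\mathcal A .
\]
\end{lemma}

\begin{lemma}[Optimism]\label{lem:opt}
Let $W_h^k=V^k_{r,h}+\nu_kV^k_{g,h}$. On $\mathcal E$, for all $k,h,s$:
\begin{itemize}
\item[(a)] $\sup_aF_h^k(s,a)\le W_h^k(s)+\eps$;
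\item[(b)] if the caps are $H_h=H-h+1$, then $V^\pi_{r,1}(s)+\nu_kV^\pi_{g,1}(s)\le W_1^k(s)+H\eps$ for every policy $\pi$.
\end{itemize}
\end{lemma}

\begin{lemma}[Total bonus]\label{lem:bonus}
With probability at least $1-p/2$, we have $\sum_kD_k\le4\beta H\sqrt{d\zeta K}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Work on the events of Lemmas~\ref{lem:conf} and~\ref{lem:bonus}, and evaluate all values in episode $k$ at $s_1^k$. Then $V^k_{j,1}\in[0,H]$, $|y_k|\le H$ and $\sum_kD_k\le4C\zeta H^2\sqrt{d^3K}$. Average the inequality $Q^k_{j,h}\le j+\PP_hV^k_{j,h+1}+2\beta\xi^k_h$ along a trajectory of $\pi^k$ and sum over $h$. The estimates telescope, leaving
\begin{equation}\label{eq:over}
V^k_{j,1}\le V^{\pi^k}_{j,1}+D_k .
\end{equation}
Since $\sqrt K\ge10$, we also have
\begin{equation}\label{eq:eps}
KH\eps\le(\VV/2+3H)H\sqrt K .
\end{equation}

\emph{Regret.} Apply Lemma~\ref{lem:opt}(b) to $\pi^*$. As $V^{\pi^*}_{g,1}\ge\tilde c$, it gives $V^{\pi^*}_{r,1}-V^k_{r,1}\le H\eps-\nu_ky_k$. Summing $\nu_{k+1}^2\le\nu_k^2+2\eta\nu_ky_k+\eta^2H^2$ gives $-\sum_k\nu_ky_k\le\eta H^2K/2=\VV H\sqrt K/2$. By \eqref{eq:over} and \eqref{eq:eps},
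\[
\Reg(K)\le\sum_kD_k+3H^2\sqrt K+\VV H\sqrt K .
\]

\emph{Distortion.} We claim that
\begin{equation}\label{eq:drift}
y_k\le\frac{\nu_{k+1}-\nu_k}\eta+\frac{2H\eps}\VV .
\end{equation}
If $\nu_k+\eta y_k\le\VV$, then $\nu_{k+1}\ge\nu_k+\eta y_k$ and the claim holds. Otherwise $0\le\VV-\nu_k<\eta y_k$ and $\nu_{k+1}=\VV\ge\nu_k$. Apply Lemma~\ref{lem:opt}(b) to $\bar\pi$, and use $V^k_{r,1}-V^{\bar\pi}_{r,1}\le H\le\gamma\VV$:
\[
\nu_ky_k\le\gamma(\VV-\nu_k)+H\eps\le\gamma\eta y_k+H\eps .
\]
Here $\nu_k-\gamma\eta\ge\VV-2\eta H\ge\VV/2$. Thus $y_k\le2H\eps/\VV$, which proves \eqref{eq:drift}. Sum \eqref{eq:drift} over $k$, and use \eqref{eq:over}, \eqref{eq:eps} and $\VV\ge1$:
\[
\Dis(K)\le\sum_kD_k+\frac\VV\eta+\frac{2KH\eps}\VV\le\sum_kD_k+8H^2\sqrt K .
\]
Both bounds follow, because $4C+8\le b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

\emph{A scalar sum.} Fix $k,h,j$. Consider parameters $\omega=(u,w_r,w_g,A,\lambda)$, where $u,w_r,w_g\in\RR^d$, $A\in\RR^{d\times d}$ and $\lambda\in\RR$, with every coordinate in $[-L,L]$. There are at most $5d^2$ coordinates. For $\ell\in\{r,g\}$, let $Q_\ell^\omega$ be $\langle w_\ell,\phi\rangle+\|A\phi\|$ clipped to $[0,H_{h+1}]$. Let $V^\omega(s)$ be the mean of $Q_j^\omega(s,a)$ when a region is drawn from the softmax with logits $\alpha Q_r^\omega(s,I_i)+\lambda Q_g^\omega(s,I_i)$ and $a$ is uniform in it. Define
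\[
Z(\omega)=\sum_{\tau<k}\big(x_\tau e_\tau-\tfrac12x_\tau^2\big),\qquad
x_\tau=\langle u,\phi_h^\tau\rangle,\qquad
e_\tau=V^\omega(s^\tau_{h+1})-\PP_hV^\omega(s_h^\tau,a_h^\tau).
\]

Fix $\omega$ and condition on the history up to and including $a_h^\tau$. Then $x_\tau$ is known, while $e_\tau$ has mean zero and $|e_\tau|\le H$. Applying Lemma~\ref{lem:prelim}(i) to each term in turn gives $\E e^{Z(\omega)/H^2}\le1$. By Markov's inequality, $Z(\omega)>47d^2H^2\zeta$ has probability at most $L^{-47d^2}$.

Let $\iota=L^{-7}$. At most $(2L^8+1)^{5d^2}\le L^{45d^2}$ parameters have all coordinates in $\iota\mathbf Z$. Let $\mathcal E$ be the event that $Z\le47d^2H^2\zeta$ at all these grid points, for all $k,h,j$. It fails with probability at most $2KH/L^2\le p/2$.

Now round any $\omega$ toward zero onto the grid. We use $\alpha,K\le L$ and $d,H\le L/200$. Each $x_\tau$ and each $Q^\omega_\ell$ moves by at most $2d\iota\le L\iota$, so each logit moves by at most $3L^2\iota$. By Lemma~\ref{lem:prelim}(iii), $V^\omega$ moves by at most $L\iota+3HL^2\iota\le L^3\iota$. Since $|x_\tau|,|e_\tau|\le L^2$, the sum $Z$ moves by at most $K(2L^3+2L^5)\iota\le1$. Hence, on $\mathcal E$,
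\begin{equation}\label{eq:Z}
Z(\omega)\le48d^2H^2\zeta\qquad\text{for every }\omega\text{ and all }k,h,j .
\end{equation}

\emph{The identity.} Work on $\mathcal E$, fix $k$, and induct downward on $h$. The induction hypothesis (or the definition, if $h=H$) gives $0\le V^k_{j,h+1}\le H$. Therefore
\[
0\le B^k_{j,h}=\langle w^*,\phi\rangle,\qquad\text{where}\quad w^*=\theta_{j,h}+\int V^k_{j,h+1}\,d\mu_h,\qquad\|w^*\|\le2H\sqrt d .
\]
Write $\Lambda=\Lambda_h^k$, $w=w^k_{j,h}$ and $u=w-w^*$. Define $x_\tau$ and $e_\tau$ as above, with $V^k_{j,h+1}$ in place of $V^\omega$. The definition of $w$ says that
\begin{equation}\label{eq:normal}
\Lambda u=\sum_{\tau<k}\phi_h^\tau e_\tau-w^* .
\end{equation}
In particular $\|u\|\le KH+2H\sqrt d\le L$. Take
\[
\omega=\big(u,\ w^k_{r,h+1},\ w^k_{g,h+1},\ \beta(\Lambda^k_{h+1})^{-1/2},\ \alpha\nu_k\big),
\]
or $\omega=(u,0,0,0,0)$ if $h=H$. Its coordinates lie in $[-L,L]$, by the induction hypothesis and $\beta,\alpha\VV\le L$. The estimates at step $h+1$ are nonnegative, so clipping at zero has no effect and $V^\omega=V^k_{j,h+1}$.

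By \eqref{eq:normal}, $u^\top\Lambda u=\sum_\tau x_\tau e_\tau-\langle u,w^*\rangle$. By the definition of $\Lambda$, also $u^\top\Lambda u=\sum_\tau x_\tau^2+\|u\|^2$. Subtract the second equation from twice the first, and use \eqref{eq:Z}:
\[
u^\top\Lambda u+\|w\|^2=2Z(\omega)+\|w^*\|^2\le96d^2H^2\zeta+4dH^2\le\beta^2 .
\]
So $\|w\|\le\beta$, and Cauchy--Schwarz gives $|\langle w,\phi\rangle-B^k_{j,h}|=|\langle u,\phi\rangle|\le\beta\xi_h^k$. Adding $\beta\xi_h^k$ to $\langle w,\phi\rangle$ and capping at $H_h$ gives the bounds on $Q^k_{j,h}$. This completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}

(a) Since $\|w^k_{j,h}\|\le\beta$ and $\Lambda_h^k\succeq\mathbf I$, each $Q^k_{j,h}(s,\cdot)$ is $2\beta\rho$-Lipschitz. Replacing an action by its locus therefore changes $F_h^k$ by at most $2\beta\rho(1+\VV)\epsilon_I\le1/\sqrt K$. Make this replacement in both $W_h^k(s)$ and $\sup_aF_h^k(s,a)$, and apply Lemma~\ref{lem:prelim}(ii) to $z_i=\alpha F_h^k(s,I_i)$. This gives
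\[
\sup_aF_h^k(s,a)-W_h^k(s)\le\frac{\log M}\alpha+\frac2{\sqrt K}=\eps .
\]

(b) With these caps, $B^k_{j,h}\le1+H_{h+1}=H_h$, so Lemma~\ref{lem:conf} gives $B^k_{j,h}\le Q^k_{j,h}$. By (a), for every $s$ and $a$,
\[
\big(r+\nu_kg+\PP_hW^k_{h+1}\big)(s,a)\le F_h^k(s,a)\le W_h^k(s)+\eps .
\]
Average along a trajectory of $\pi$ and sum over $h$.\qed

\subsection{Proof of Lemma~\ref{lem:bonus}}

Fix $h$ and let $z_k=\xi_h^k(s_h^k,a_h^k)^2\in[0,1]$. The rank-one update from $\Lambda_h^k$ to $\Lambda_h^{k+1}$ multiplies the determinant by $1+z_k$, so $\prod_k(1+z_k)=\det\Lambda_h^{K+1}\le(1+K)^d\le L^d$. Since
\[
\E_k\frac1{1+z_k}\le1-\tfrac12\E_kz_k\le e^{-\E_kz_k/2},
\]
the product $\prod_k\big(e^{\E_kz_k/2}/(1+z_k)\big)$ has mean at most one. It exceeds $L$ with probability at most $1/L\le p/(2H)$. When it does not, $\sum_k\E_kz_k\le2(d+1)\zeta\le4d\zeta$, and Cauchy--Schwarz gives $\sum_k\E_k\sqrt{z_k}\le2\sqrt{d\zeta K}$. Take a union bound over $h$ and sum.\qed

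\subsection{Preliminary Results}\label{sec:prelim}

For $z\in\RR^M$, let $\SM(z)$ be the probability vector proportional to $(e^{z_i})_i$.

\begin{lemma}\label{lem:prelim}
(i) If $\E X=0$ and $|X|\le H$, then $\E e^{(xX-x^2/2)/H^2}\le1$ for every real $x$.

(ii) $\langle\SM(z),z\rangle\ge\max_iz_i-\log M$.

(iii) If $f\in[0,H]^M$, then $|\langle\SM(z')-\SM(z),f\rangle|\le H\|z'-z\|_\infty$.
\end{lemma}

\begin{proof}
(i) This is Hoeffding's lemma. By convexity, $\E e^{xX/H^2}\le\cosh(x/H)\le e^{x^2/(2H^2)}$.

(ii) The left side equals $\log\sum_ie^{z_i}$ minus the entropy of $\SM(z)$, and the entropy is at most $\log M$.

(iii) The derivative of $\langle\SM(z+t(z'-z)),f\rangle$ in $t$ is the covariance of $f$ and $z'-z$ under that softmax. Its absolute value is at most $H\|z'-z\|_\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:counter}

In the instance below, a near-optimal policy must often visit a state $s_+$. There, the algorithm plans to give up reward in exchange for overestimated utility. The cap at step 1 erases the apparent gain, so the algorithm avoids $s_+$ and does not correct its estimate. All asymptotics are as $K\to\infty$, uniformly in $k$.

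\paragraph{The instance} Let $H=2$, $\delta=K^{-1/3}$ and $\mathcal A=[-1,1]$. For an action $a$, write $u=[a]_+$ and $v=[-a]_+$. Every episode starts at $s_0$.
\begin{center}
\begin{tabular}{ccccl}
\toprule
State & $\sqrt2\,\phi$ & $r$ & $g$ & Next state\\
\midrule
$s_0$ & $(1,u,v,0,0)$ & $u/4+v$ & $1-\delta v$ & $s_+$ with probability $u$, otherwise $s_-$\\
$s_+$ & $(0,0,0,1,u)$ & $1-u$ & $1$ & $s_-$\\
$s_-$ & $(0,0,0,1,0)$ & $1$ & $1$ & $s_-$\\
\bottomrule
\end{tabular}
\end{center}
Take $\theta_r=\sqrt2(0,\frac14,1,1,-1)$, $\theta_g=\sqrt2(1,0,-\delta,1,0)$, $\mu(s_0)=0$, $\mu(s_+)=\sqrt2(0,1,0,0,0)$ and $\mu(s_-)=\sqrt2(1,-1,0,1,0)$. After padding with zeros, Assumptions~\ref{asm:linear} and~\ref{asm:lip} hold with $\rho=1$ in every dimension at least $12$. Let $\tilde c=2-\delta/2$. The action $0$ satisfies Slater's condition with $\gamma=\delta/2$, so $\VV\le8/\delta$. An evenly spaced grid of $\mathcal O(K^{4/3})$ loci satisfies \eqref{eq:param}.

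Zero coordinates do not affect the estimates, and $Cd\ge120$. Thus \eqref{eq:standing} holds in dimension $12$ for large $K$, and we apply Lemmas~\ref{lem:conf}, \ref{lem:opt}(a) and~\ref{lem:bonus} in that dimension. Let $q_k$ be the probability that $\pi^k$ visits $s_+$, and let $N_k$ be the number of visits before episode $k$. By Lemma~\ref{lem:prelim}(i), Markov's inequality and a union bound, $N_k\le\sum_{\tau<k}q_\tau+\sqrt K\log K$ for all $k$, with probability $1-o(1)$. We work on the intersection of these events. There $\eps=\mathcal O(K^{-1/2})$ and $\sum_kD_k=\mathcal O(\sqrt K\log K)$.

\paragraph{Reduction to one claim} Playing $\pm1$ with equal probability and then playing $0$ is feasible and earns $13/8$. If $\bar v$ is the mean of $v$ at step 1 under $\pi^k$, then $V^{\pi^k}_{r,1}\le1+q_k/4+\bar v$ and $(\tilde c-V^{\pi^k}_{g,1})/\delta=\bar v-1/2$. Hence
\begin{equation}\label{eq:gap}
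\Reg(K)+\Dis(K)/\delta\ge\frac K8-\frac14\sum_kq_k .
\end{equation}
We will show that
\begin{equation}\label{eq:claim}
N_k\le K^{3/5}\quad\Longrightarrow\quad q_k\le4(D_k+\eps).
\end{equation}
Induction on $k$ then gives $N_k=\mathcal O(\sqrt K\log K)\le K^{3/5}$ for all $k$. So $\sum_kq_k=\mathcal O(\sqrt K\log K)$, and \eqref{eq:gap} proves the proposition. From now on we fix $k$ with $N_k\le K^{3/5}$ and drop the superscript $k$.

\paragraph{Step 1 of the episode} In every episode, Lemma~\ref{lem:conf} gives $V_{g,2}\ge1$ and $V_{r,2}(s_-)\ge1$. It then gives $Q_{g,1}(s_0,a)\ge2-\delta v$ for all $a$, and $Q_{r,1}(s_0,a)\ge1+v$ for $a\le0$. Trying $a=0$ and $a=-1$ shows that
\[
F^*:=\sup_aF_1(s_0,a)\ge1+2\nu_k+[1-\nu_k\delta]_+ .
\]
Let $\bar u$ and $\bar\xi$ be the means of $u$ and $\xi_2(s_+,\cdot)$ under $\pi_2(\cdot\mid s_+)$, and let $\xi_-=\xi_2(s_-,\cdot)$, which is constant. Put $\Delta(a)=2\beta\big(\xi_1(s_0,a)+u\bar\xi+(1-u)\xi_-\big)$. Its mean under $\pi_1(\cdot\mid s_0)$ is $D_k$. For $a>0$, the upper bound in Lemma~\ref{lem:conf}, used at both steps, gives $Q_{r,1}(s_0,a)\le1+u(\frac14-\bar u)+\Delta(a)$. The cap gives $Q_{g,1}\le2$. Therefore
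\[
u\big([1-\nu_k\delta]_++\bar u-\tfrac14\big)\le F^*-F_1(s_0,a)+\Delta(a).
\]
This also holds for $a\le0$, where the left side is zero. Averaging over $\pi_1(\cdot\mid s_0)$ and using Lemma~\ref{lem:opt}(a) gives
\[
q_k\big([1-\nu_k\delta]_++\bar u-\tfrac14\big)\le\eps+D_k .
\]
This proves \eqref{eq:claim} unless $\nu_k>1/(2\delta)$ and $\bar u<1/2$, which we now assume.

\paragraph{Step 2 of the episode} Every episode has $V_{g,1}(s_0)\ge2-\delta$, so the multiplier rises by at most $\eta\delta/2\le2/\sqrt K$ per episode. Thus $k-1>K^{5/6}/4$, and $s_-$ has been visited at least $K^{5/6}/5$ times. It follows that $\xi_-=\mathcal O(K^{-5/12})$. The fifth diagonal entry of $\Lambda_2$ is at most $1+N_k/2$, so Cauchy--Schwarz gives
\[
\xi_+:=\xi_2(s_+,1)\ge(2+N_k)^{-1/2}\ge\tfrac12K^{-3/10}.
\]
In particular, $\xi_-$ and $\delta$ are both $o(\xi_+)$. Convexity of the norm gives $\bar\xi\le\bar u\xi_++\xi_-\le(\frac12+o(1))\xi_+$.

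The regression at the last step is noiseless, so $w_{g,2}=\theta_g-\Lambda_2^{-1}\theta_g$. Hence $|\langle w_{g,2},\phi\rangle-g|\le\|\theta_g\|\xi_2\le\beta\xi_2/10$. Lemma~\ref{lem:opt}(a) at $s_+$, together with $0\le Q_{r,2}\le2$, gives
\[
V_{g,2}(s_+)\ge Q_{g,2}(s_+,1)-\frac{2+\eps}{\nu_k}\ge Q_{g,2}(s_+,1)-6\delta .
\]
Combining these two estimates yields
\[
1.1\,\beta\bar\xi\ge\min\{1,\ 0.9\,\beta\xi_+\}-6\delta .
\]
The left side is at most $(0.55+o(1))\beta\xi_+$, so for large $K$ the minimum must equal $1$. Then $\beta\bar\xi\ge1/2$, and $D_k\ge2\beta q_k\bar\xi\ge q_k$. This proves \eqref{eq:claim} in the remaining case.\qed

\end{document}
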